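# Hierarchical-Tree Clustering Is Harder than Flat Clustering: Approximating the Explained Fraction

Claude

*Autonomous unpublished manuscript*

**Summary.** We measure a hierarchical tree by the fraction of the total absolute deviation of the dissimilarities that it explains. For every $\varepsilon>0$ and all sufficiently large $q$, we prove that the best fraction attainable at height $q$ is *NP*-hard to approximate within $q^{1-\varepsilon}$, even when it is at least a fixed negative power of $q$. For fixed $q$ and under the same promise, a randomized polynomial algorithm attains the factor $O(q\log^2 q)$ using a single partition, and the factor $O(\log^2 q)$ in the nonhierarchical case. Thus, for this criterion, the nesting of partitions is itself a source of hardness, and its cost is nearly linear in the height. The construction also shows that the maximum cophenetic correlation is *NP*-hard to approximate within any constant. Finally, unless $NP\subseteq BPP$, the saving in Zahn's problem of approximating a symmetric relation by an equivalence cannot be approximated within $n^{1-\varepsilon}$.

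## I. Introduction and Statement of the Main Result

Křivánek and Morávek [16] set out to determine the complexity of hierarchical, as opposed to nonhierarchical, clustering. They proved that fitting a hierarchical tree with least total error is *NP*-hard. Their proof, however, locates all the difficulty in one partition: the hard instances have height 3, and greater heights are reached by padding. This leaves a basic question. Is it harder to find many nested partitions than to find one?

Later work has concentrated on the ratio of the error to the least possible error.

(i) For *one partition* (correlation clustering), the problem is *APX*-hard [7]. No ratio below $24/23$ is attainable unless $NP\subseteq BPP$ [6], and a ratio slightly below $4/3$ is attainable [4].

(ii) For *trees of arbitrary height*, a constant ratio was obtained in [9] and lowered to $25.7846$ in [1]. The published lower bounds known to us are inherited from (i).

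The guarantee in (ii) improves on a tree with no clusters at all only when the best tree removes more than 96% of that tree's error. We study the complementary question of how much of the error can be removed, and find that here the two kinds of clustering differ sharply. This is a computational effect, distinct from the "price of hierarchy" of [3], which concerns the existence of good nested clusterings.

We follow the formalism of [16]. Let $\Omega$ be a set of $n\ge3$ objects. A *dissimilarity matrix* $D$ assigns a positive integer $d(x,y)=d(y,x)$ to every pair of distinct objects. A *hierarchical tree* $T$ of *height* $q$ is a sequence of $q$ partitions of $\Omega$, each a proper refinement of the next, beginning with the singletons and ending with $\{\Omega\}$. The partitions carry integer *levels* $0=l_1<\dots<l_q$. Let $u_T(x,y)$ be the least level at which $x$ and $y$ share a class, and put
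$$F(T)=\sum_{\{x,y\}}|d(x,y)-u_T(x,y)|.$$

A tree of height 2 has no nontrivial class. The best such tree has $l_2=m$, a median of the dissimilarities. Denote its error by $F_0$, and assume $F_0>0$. The *explained fraction* of $T$ is
$$R(T)=1-F(T)/F_0 .$$
Let $R_q$ be the maximum of $R(T)$ over trees of height at most $q$, and $R_\infty$ the maximum over all trees. Maximizing $R$ and minimizing $F$ give the same optimal trees. A tree of height 3 has one nontrivial partition, so $R_3$ is the optimum of *flat* clustering.

Consider the following promise problem.

Problem $\mathsf{GAP}(q,\varepsilon,\kappa)$:

INSTANCE: A matrix $D$ satisfying the triangle inequality and a rational $\gamma\ge q^{-\kappa}$, such that either $R_q\ge\gamma$ or $R_\infty<\gamma/q^{1-\varepsilon}$;

QUERY: Decide which alternative holds. //

**Theorem 1.** (a) *For every $\varepsilon\in(0,1)$ there are $\kappa$ and $q_0$ such that $\mathsf{GAP}(q,\varepsilon,\kappa)$ is NP-hard for every $q\ge q_0$.*

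(b) *There is an absolute constant $c>0$ with the following property. For all fixed $q\ge3$ and $\gamma\in(0,1]$, a randomized polynomial algorithm, given $D$ with $R_q\ge\gamma$, finds with probability at least $2/3$ a tree $T$ of height at most 3 with*
$$R(T)\ge \frac{c\,R_q}{q\ln^2(q/\gamma)} .$$

To compare the two parts, let $\alpha_q(\gamma)$ be the infimum of the factors within which a randomized polynomial algorithm can approximate $R_q$ on instances with $R_q\ge\gamma$. Take $q\ge q_0$ and $\gamma=q^{-\kappa}$. Unless $NP\subseteq BPP$,
$$\alpha_3(\gamma)=O(\log^2q),\qquad q^{1-\varepsilon}\le\alpha_q(\gamma)=O(q\log^2q),$$
with constants depending on $\varepsilon$. The loss is therefore polylogarithmic in $1/\gamma$ for one partition, but at least a power of $1/\gamma$ for trees. Moreover, in the worst case no efficient algorithm, whatever the height of its output, does much better than one which returns a single partition.

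*Remarks.* 1) Part (a) concerns $R$. It does not improve the bound $24/23$ for the ratio of errors.

2) The promise $q^{-\kappa}$ is independent of $n$ but decreases with $q$. We do not know whether an unbounded loss occurs under a promise independent of $q$.

The proof borrows several ideas. Lemma 1 is a variant of Feige's theorem on maximum coverage [11], cf. [12]. Declaring two elements similar when they share a set is the device used for one partition in [6]. Composing covering problems along the levels of a tree goes back to Halperin and Krauthgamer [14], who did so for group Steiner trees. The rounding in Lemma 6 combines the sampling of clusters from [6] with a truncation in the spirit of [8].

The main new tool is a maximal inequality (Lemma 2) that is preserved under composition (Lemma 3). It yields a gap $q^{1-\varepsilon}$ while only $O(\log q)$ covering problems are involved at any one level, which keeps $\gamma$ polynomial in $1/q$.

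Section II proves Theorem 1. Section III treats the cophenetic correlation and Section IV treats Zahn's problem.

## II. Proof of the Main Result

We first split the error according to thresholds. For an integer $\theta\ge0$, call a pair *close* if $d(x,y)\le\theta$ and *far* otherwise. For a partition $\Pi$, count unordered pairs and put
$$g_\theta(\Pi)=\begin{cases}\#\{\text{close pairs joined by }\Pi\}-\#\{\text{far pairs joined by }\Pi\},&\theta<m,\\ \#\{\text{far pairs separated by }\Pi\}-\#\{\text{close pairs separated by }\Pi\},&\theta\ge m.\end{cases}$$
Let $T[\theta]$ be the partition of $T$ with the greatest level not exceeding $\theta$. The number $|d-u|$ counts the $\theta$ for which exactly one of $d\le\theta$, $u\le\theta$ holds. Hence
$$F_0-F(T)=\sum_{\theta\ge0}g_\theta(T[\theta]).\tag{1}$$

Lemmas 1–4 lead to part (a), and Lemmas 5 and 6 to part (b). Finite sets carry the uniform probability measure $\mu$. We write $[M]=\{1,\dots,M\}$ and
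$$\psi(f)=f+f^2/2 .$$
The reduction starts from the following promise problem.

Problem $\mathsf{COVER}(\eta,k,B)$:

INSTANCE: A finite set $U$ and a family $\mathscr S$ of subsets such that

1) all sets have at least two elements and the same measure $p$, where $1/p$ is an integer and $1/p\ge B$;

2) every element lies in at least one and at most $k$ sets;

3) two different sets intersect in measure at most $p/B$;

QUERY: Distinguish between

(Y) some subfamily of $\mathscr S$ is a partition of $U$;

(N) $\psi\big(\mu(\bigcup\mathscr F)\big)\le(1+\eta)\,p\,|\mathscr F|$ for every $\mathscr F\subseteq\mathscr S$. //

**Lemma 1.** *For every $\eta\in(0,1/2]$ there is $k$ such that $\mathsf{COVER}(\eta,k,B)$ is NP-hard for every integer $B\ge2$.*

*Proof.* We use the label cover theorem [2, 17] in its regular form (see [11]). For every $\delta>0$ there are finite alphabets $\Sigma,\Sigma'$ for which the following problem is *NP*-hard. We are given a biregular bipartite graph with sides $V,V'$ and a surjection $\pi_e:\Sigma\to\Sigma'$ for each edge $e$. A labelling of $V$ by $\Sigma$ and of $V'$ by $\Sigma'$ satisfies $e=vw$ if $\pi_e$ maps the label of $v$ to that of $w$. We must distinguish whether some labelling satisfies all edges, or none satisfies more than a fraction $\delta$.

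Put $\Delta=\lceil5/\eta^2\rceil$, $\delta=\Delta^{-7}$ and $k=\Delta|\Sigma|$. Let $U_0$ consist of all tuples $(w,e_1,\dots,e_\Delta,h)$, where $w\in V'$, the $e_i=v_iw$ are edges at $w$ (repetitions allowed), and $h:\Sigma'\to[\Delta]$. For $v\in V$, $a\in\Sigma$ and $i\in[\Delta]$ take the set
$$S(v,a,i)=\{(w,e_1,\dots,e_\Delta,h)\mid v_i=v,\ h(\pi_{e_i}(a))=i\}.$$
Each set of this indexed family has measure $p_0=1/(\Delta|V|)$. Each element lies in at most $k$ sets and, by surjectivity, in at least one.

Suppose that a labelling $a(\cdot)$ satisfies all edges. Then the sets $S(v,a(v),i)$ partition $U_0$, since a tuple lies in just the one with $i=h(a(w))$ and $v=v_i$.

Suppose now that no labelling satisfies more than a fraction $\delta$. Let $\mathscr F$ be a subfamily, $\lambda=p_0|\mathscr F|$ and $f=\mu(\bigcup\mathscr F)$. If $\lambda\ge2$, then $\psi(f)\le3/2\le\lambda$. If $\lambda\le2\eta$, then $f\le\lambda$ gives $\psi(f)\le(1+\eta)\lambda$. So let $2\eta\le\lambda\le2$.

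Put $I_i(v)=\{a\mid S(v,a,i)\in\mathscr F\}$. For random $(w,e_1,\dots,e_\Delta)$ let $\ell_i=|I_i(v_i)|$ and $X_i=\pi_{e_i}(I_i(v_i))$. The mean of $\sum\ell_i$ is $\Delta\lambda$, so $\sum\ell_i>\Delta^2$ has probability at most $2/\Delta$. For $i\ne j$ we have
$$\Pr[X_i\cap X_j\ne\emptyset,\ \ell_i\le\Delta^2,\ \ell_j\le\Delta^2]\le\Delta^4\delta .$$
Indeed, label each $v$ by a random member of $I_i(v)$. Label each $w$ by $\pi_e(a)$, where $e=v'w$ is a random edge at $w$ and $a$ is a random member of $I_j(v')$. (Use any label if a list is empty.) The expected fraction of satisfied edges is at least $\Delta^{-4}$ times the displayed probability.

Hence the $X_i$ are pairwise disjoint except with probability $3/\Delta$. When they are disjoint, a random $h$ leaves the tuple uncovered with probability at least $(1-1/\Delta)^{\sum\ell_i}$. By Jensen's inequality,
$$1-f\ge(1-1/\Delta)^{\Delta\lambda}-3/\Delta\ge e^{-\lambda}-5/\Delta\ge e^{-\lambda}-\eta^2 .$$
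On $[0,1]$ the function $\psi$ is increasing and 2-Lipschitz, and $\psi(1-e^{-\lambda})\le\lambda$. Thus $\psi(f)\le\lambda+2\eta^2\le(1+\eta)\lambda$.

It remains to secure conditions 1) and 3). Let $U=U_0\times[B]^k$. For each $u\in U_0$, give the sets containing $u$ distinct numbers from $[k]$. Replace each set $S$ by $B$ copies. The $i$-th copy consists of those $(u,z)$ with $u\in S$ for which $z$ has the value $i$ at the number given to $S$ by $u$. Conditions 1)–3) hold with $p=p_0/B$.

Taking all copies of the members of a partition preserves (Y). For (N), consider a family containing a fraction $\varphi_S$ of the copies of each $S$. Its union has measure $\mathbb E_u[1-\prod_{S\ni u}(1-\varphi_S)]$. This is the expected measure covered in $U_0$ when each $S$ is chosen independently with probability $\varphi_S$. Since $\psi$ is convex, (N) is preserved. □

From now on $M\ge2$ is an integer, $\eta=1/M$, and
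$$A=e^2(3+\ln M).$$
In case (Y), the inequality of the next lemma would require the factor $M$ in place of $A$. This difference is the source of the gap.

**Lemma 2.** *Assume* (N). *Let $r$ be a nonnegative function on $\mathscr S\cup\mathscr S^2\cup\dots\cup\mathscr S^M$. For $x\in U^M$ put*
$$h(x)=\max\Big\{\sum_{i=1}^M r(S_1,\dots,S_i)\ \Big|\ x_1\in S_1,\dots,x_M\in S_M\Big\}.$$
*Then*
$$\mathbb E\,h^2\le A\sum_{i=1}^M\ \sum_{\sigma\in\mathscr S^i}p^i\,r(\sigma)^2 .$$

*Proof.* For a bounded random variable $Y\ge0$ with tail $f(\xi)=\Pr[Y>\xi]$, define
$$\Phi(Y)=\int_0^\infty2\xi\,\psi(f(\xi))\,d\xi=\mathbb EY^2+\int_0^\infty\xi f(\xi)^2\,d\xi .$$
We claim that for every constant $a\ge0$,
$$\mathbb E(a+Y)^2\le(3+\ln M)a^2+(1+1/M)\,\Phi(Y).\tag{2}$$
We may assume $a>0$. The left side equals $a^2+\mathbb EY^2+\int_0^\infty2af(\xi)\,d\xi$. The integrand is at most

- $2a$ for $\xi<a$;
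- $\xi f(\xi)^2+a^2/\xi$ for $a\le\xi\le Ma$;
- $2\xi f(\xi)/M$ for $\xi>Ma$.

Integration gives (2).

For $\sigma\in\mathscr S^M$ put $h_\sigma=0$. For $\sigma\in\mathscr S^i$ with $0\le i<M$ put
$$h_\sigma(x_{i+1},\dots,x_M)=\max_{S\ni x_{i+1}}\big(r(\sigma S)+h_{\sigma S}(x_{i+2},\dots,x_M)\big).$$
The empty sequence gives $h$.

Fix $\xi$ and $x_{i+2},\dots,x_M$. Then $h_\sigma>\xi$ exactly when $x_{i+1}$ is covered by the family $\{S\mid r(\sigma S)+h_{\sigma S}>\xi\}$. Apply (N) to this family and average over $x_{i+2},\dots,x_M$. The convexity of $\psi$ gives
$$\psi(\Pr[h_\sigma>\xi])\le(1+1/M)\,p\sum_S\Pr[r(\sigma S)+h_{\sigma S}>\xi].$$
Multiplying by $2\xi$, integrating and using (2), we obtain
$$\Phi(h_\sigma)\le(1+1/M)^2\,p\sum_S\big((3+\ln M)\,r(\sigma S)^2+\Phi(h_{\sigma S})\big).$$
Iterate this $M$ times. Since $(1+1/M)^{2M}\le e^2$ and $\mathbb Eh^2\le\Phi(h)$, the lemma follows. □

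We now construct the set of objects. Fix $b\ge1$ and put
$$L=M^b,\qquad K=k^{Mb},\qquad \Lambda=L^2K^2,\qquad B=2L^5K^5\Lambda .$$
Let $(U,\mathscr S)$ be an instance of $\mathsf{COVER}(1/M,k,B)$. Let $J$ be the set of words of lengths $1,\dots,b$ over $[M]$, and let
$$\Omega=U^J,\qquad n=|\Omega| .$$

A *stage* is a word $t=t_1\dots t_b$. Words of equal length are ordered lexicographically. At stage $t$, the coordinate $j=j_1\dots j_i\in J$ is

- *fixed* if $j_1\dots j_{i-1}<t_1\dots t_{i-1}$;
- *active* if $j_1\dots j_{i-1}=t_1\dots t_{i-1}$ and $j_i\le t_i$;
- *free* otherwise.

As $t$ increases, a coordinate can change only in the direction free, active, fixed. At most $Mb$ coordinates are active at any stage. The coordinate $t$ is active at stage $t$ and free at all earlier stages. When convenient, we number the stages $1,\dots,L$ in their order.

A *$t$-box* is a product subset of $\Omega$ whose factor is a singleton at each fixed coordinate, a member of $\mathscr S$ at each active coordinate, and $U$ at each free coordinate. All $t$-boxes have the same cardinality $s_t$. By conditions 1) and 2), the number $w_t=n/s_t$ is an integer,
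$$s_1\le n/B,\qquad s_{t+1}\le s_t/B,\qquad s_L\ge2,\tag{3}$$
and every object lies in at most $K$ boxes of each stage.

Let $E_t$ be the set of *ordered* pairs of distinct objects lying in a common $t$-box. Every $(t+1)$-box is contained in a $t$-box, so $E_1\supseteq\dots\supseteq E_L$. Each object has at most $K(s_t-1)$ neighbours in $E_t$.

A *choice* for $x\in\Omega$ is a system $\tau=(S_j)_{j\in J}$ with $x_j\in S_j\in\mathscr S$. For each $t$ it determines the $t$-box $Q_t(x,\tau)$ that contains $x$ and has the factor $S_j$ at each active coordinate $j$.

**Lemma 3.** *Assume* (N). *Let $r$ be a nonnegative function on the boxes of all stages, and put*
$$H(x)=\max_\tau\sum_{t}r(Q_t(x,\tau)),$$
*the maximum being over all choices for $x$. Then $\mathbb EH^2\le A^b\sum_Q\mu(Q)\,r(Q)^2$.*

*Proof.* We use induction on $b$. For $b=1$ this is Lemma 2.

For $b>1$ write an object as $(x_1,\dots,x_M;y_1,\dots,y_M)$. Here $x_i$ is the coordinate indexed by the one-letter word $i$, and $y_i$ collects the coordinates indexed by longer words beginning with $i$. Each $y_i$ is an object of the construction for $b-1$.

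At the stage $it'$, the coordinates $x_1,\dots,x_i$ are active and those of $y_1,\dots,y_{i-1}$ are fixed. Those of $y_i$ behave as at stage $t'$ of the smaller construction, and all others are free. A box of this stage is therefore a triple $(\sigma,y_{<i},Q')$, where $\sigma\in\mathscr S^i$ and $Q'$ is a $t'$-box.

For $\sigma\in\mathscr S^i$ and $y=(y_1,\dots,y_M)$ put
$$r_y(\sigma)=\max_{\tau'}\sum_{t'}r\big(\sigma,y_{<i},Q_{t'}(y_i,\tau')\big),$$
where $\tau'$ ranges over the choices for $y_i$. The choices for different $y_i$ are made separately. So, for fixed $y$, the function $H$ is the function $h$ of Lemma 2 formed with $r_y$. Consequently
$$\mathbb EH^2\le A\sum_i\sum_{\sigma\in\mathscr S^i}p^i\,\mathbb E_y\,r_y(\sigma)^2 .$$
For fixed $\sigma$ and $y_{<i}$, the induction hypothesis gives
$$\mathbb E_{y_i}r_y(\sigma)^2\le A^{b-1}\sum_{Q'}\mu(Q')\,r(\sigma,y_{<i},Q')^2 .$$
The measure of the box $(\sigma,y_{<i},Q')$ is the product of $p^i$, the probability of $y_{<i}$, and $\mu(Q')$. Combining the two inequalities finishes the induction. □

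The next lemma passes from boxes to arbitrary nested partitions.

**Lemma 4.** *Assume* (N). *Let $\Pi_1,\dots,\Pi_L$ be partitions of $\Omega$, each equal to or finer than the preceding one. Call a class of $\Pi_t$ small if it has at most $\Lambda s_t$ objects. Let $a_t$ be the number of pairs of $E_t$ that lie inside a small class of $\Pi_t$. Then*
$$\sum_{t=1}^L w_ta_t\le(A^b+2)\,n^2 .$$

*Proof.* Call a $t$-box $Q$ *heavy* for a small class $C\in\Pi_t$ if $|C\cap Q|\ge s_t/(LK)$. Summing over all $t$-boxes gives $\sum_Q|C\cap Q|\le K|C|$. Hence at most $LK^2\Lambda$ boxes are heavy for $C$.

An object $x$ *holds* the $t$-box $Q$ if $x\in Q$, the class of $x$ in $\Pi_t$ is small, and $Q$ is heavy for that class. Call $x$ *torn* if it holds two boxes, of stages $t'\le t$, whose factors differ at a coordinate active at both stages.

We first bound the number of torn objects. Fix $t$, a small class $C\in\Pi_t$, and a box $Q$ heavy for $C$. For each $t'\le t$, all objects of $C$ lie in one class of $\Pi_{t'}$. So altogether they hold at most $L^2K^2\Lambda$ boxes of stages $t'\le t$. If such a box differs from $Q$ at a common active coordinate, then by condition 3) it meets $Q$ in at most
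$$s_t/B\le LK\,|C\cap Q|/B$$
objects. The sum of $|C\cap Q|$ over all $t$, $C$ and $Q$ is at most $LKn$. Hence the number of torn objects is at most
$$L^4K^4\Lambda\,n/B=n/(2LK).\tag{4}$$

For a $t$-box $Q$, let $r(Q)s_t$ be the number of untorn objects holding $Q$. Put $\Gamma=\sum_Q\mu(Q)r(Q)^2$, the sum being over all stages. The boxes held by an untorn object $x$ all arise from one choice for $x$. By Lemma 3, therefore,
$$\Gamma=\frac1n\sum_{x\text{ untorn}}\ \sum_{Q\text{ held by }x}r(Q)\le\mathbb EH\le(A^b\,\Gamma)^{1/2}.$$
It follows that $\Gamma\le A^b$.

Each pair counted by $a_t$ is of at least one of three kinds.

- It has a torn member. By (4), there are at most $2\cdot\frac{n}{2LK}\cdot Ks_t=ns_t/L$ such pairs.
- It lies in a box that is not heavy for its class. There are at most $\sum_{C,Q}|C\cap Q|\,s_t/(LK)\le ns_t/L$ such pairs.
- Its members are untorn and hold a common $t$-box. There are at most $\sum_Q(r(Q)s_t)^2$ such pairs, the sum being over $t$-boxes.

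Multiply by $w_t=n/s_t$ and sum over $t$. The result is at most $(2+\Gamma)n^2$. □

We turn to the algorithm, so $D$ is now arbitrary. For $\theta<m$, let $\ell(\theta)=m-\theta$ and let $Z_\theta$ be the number of close pairs. For $\theta\ge m$, let $\ell(\theta)=\theta-m+1$ and let $Z_\theta$ be the number of far pairs.

On either side of $m$, both $Z_\theta$ and $g_\theta(\Pi)$ are nonincreasing functions of $\ell(\theta)$. Also $g_\theta(\Pi)\le Z_\theta$ and $F_0=\sum_\theta Z_\theta$. In particular,
$$\ell(\theta)Z_\theta\le F_0.\tag{5}$$

Suppose $g_\theta(\Pi)>0$. Define the tree $T(\theta,\Pi)$ by giving $\Pi$ and $\{\Omega\}$ the levels $\theta$ and $m$ if $\theta<m$, and the levels $m$ and $\theta+1$ otherwise. It has height at most 3. By (1) and monotonicity,
$$F_0-F(T(\theta,\Pi))\ge\ell(\theta)\,g_\theta(\Pi).\tag{6}$$

**Lemma 5.** *Let $q\ge3$ and $y=R_q/q>0$. There are $\theta$ and $\Pi$ with*
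$$\ell(\theta)\,g_\theta(\Pi)\ge\frac{yF_0}{10\ln(1/y)} .$$

*Proof.* The levels of an optimal tree, together with $m$, cut the thresholds into at most $q+1$ intervals. The last interval contributes zero to (1). So some interval, with partition $\Pi$, contributes at least $yF_0$.

Consider the thresholds on the same side of $m$ as this interval for which $g_\theta(\Pi)>0$. Over these thresholds, let $\ell_0=\ell(\theta_0)$ be the largest value of $\ell$, and let $xF_0$ be the largest value of $\ell(\theta)g_\theta(\Pi)$. By (5), $x\le1$.

Since $g_{\theta_0}(\Pi)>0$, fewer than $2Z_{\theta_0}\le2F_0/\ell_0$ pairs are joined by $\Pi$ (if $\theta_0<m$) or separated by $\Pi$ (if $\theta_0\ge m$). This number bounds $g_\theta(\Pi)$ on the whole side. Hence
$$y\le\sum_{i=1}^{\ell_0}\min\Big(\frac xi,\frac2{\ell_0}\Big)\le\int_0^{\ell_0}\min\Big(\frac x\xi,\frac2{\ell_0}\Big)d\xi=x\ln\frac{2e}x .$$
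The right side increases on $(0,1]$. As $y\le1/3$, it is less than $y$ at $x=y/(10\ln(1/y))$. The lemma follows. □

**Lemma 6.** *Fix $\beta\in(0,1]$ and put $\lambda=\lceil\ln(8/\beta)\rceil$. Suppose that $g^*=\max_\Pi g_\theta(\Pi)\ge\beta Z_\theta>0$. Then a randomized polynomial algorithm finds, with probability at least $2/3$, a partition $\Pi$ with $g_\theta(\Pi)\ge g^*/(72\lambda)$.*

*Proof.* Write $Z=Z_\theta$. Consider correlation clustering with the close pairs positive and the far pairs negative. On either side of $m$, the number of disagreements of $\Pi$ is $Z-g_\theta(\Pi)$.

*Case $\theta\ge m$.* Distribute the classes of an optimal partition at random into two groups. This halves $g_\theta$ in expectation, so some partition into at most two classes has $g_\theta\ge g^*/2$. Minimizing disagreements over such partitions admits a randomized polynomial approximation scheme [13]. With accuracy $\beta/4$, it returns a partition with $g_\theta\ge g^*/2-\beta Z/4\ge g^*/4$.

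*Case $\theta<m$.* Let $\chi_{xy}=1$ for close pairs and $\chi_{xy}=-1$ for far pairs. We use Theorem 1 of [6]. For any fixed $\zeta>0$, it provides in polynomial time an explicit list of weights $z_C\ge0$, $C\subseteq\Omega$, such that $\sum_{C\ni x}z_C=1$ for all $x$ and
$$Z-\sum_{\{x,y\}}\chi_{xy}z_{xy}\le(1+\zeta)(Z-g^*),\qquad\text{where } z_{xy}=\sum_{C\supseteq\{x,y\}}z_C .$$
Taking $\zeta\le\beta/2$, we get $\sum\chi_{xy}z_{xy}\ge g^*/2$.

For each $C$, independently create a Poisson number of copies with mean $\lambda z_C$. The number $N_x$ of copies containing $x$ is Poisson with mean $\lambda$, and $\Pr[N_x\ge3\lambda]\le e^{-\lambda}$. The objects now choose independently. If $N_x\le3\lambda$, then $x$ joins at most one of its copies, each with probability $1/(3\lambda)$. Otherwise it joins none. Objects joining the same copy form a class, and the others remain singletons.

A Poisson variable $N$ with mean $a$ satisfies $\mathbb E[N\varphi(N)]=a\,\mathbb E\varphi(N+1)$. Hence $x$ and $y$ are joined with probability
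$$\frac{\lambda z_{xy}}{(3\lambda)^2}\Pr[N_x<3\lambda,\ N_y<3\lambda].$$
The last factor lies between $1-2e^{-\lambda}$ and 1. Therefore
$$\mathbb E\,g_\theta\ge\frac{g^*/2-2e^{-\lambda}Z}{9\lambda}\ge\frac{g^*}{36\lambda}.$$
Since $g_\theta\le g^*$ always, one trial succeeds with probability at least $1/(72\lambda)$. We return the best of $O(\lambda)$ trials. □

*Proof of Theorem 1.* (a) Choose $M$ so large that $A\le M^{\varepsilon/2}$, and take $k$ from Lemma 1. For large $q$, let $b$ be maximal with $L=M^b\le q-2$. Then
$$L>(q-2)/M,\qquad A^b\le L^{\varepsilon/2},\qquad K=L^{M\log k/\log M}.\tag{7}$$

Given an instance of $\mathsf{COVER}(1/M,k,B)$, construct $\Omega$ as above. Put $W=\sum_tw_t$ and
$$d(x,y)=2W-\sum_{t:\,(x,y)\in E_t}w_t .$$
For fixed $q$ this takes polynomial time. All dissimilarities lie in $[W,2W]$, so the triangle inequality holds. By (3), fewer than half of the pairs lie in $E_1$. Hence $m=2W$ and $2F_0=\sum_tw_t|E_t|\le LKn^2$. Set
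$$\gamma=\frac{Ln^2}{4F_0}\ge\frac1{2K}.$$
By (7), $\gamma\ge q^{-\kappa}$ for some $\kappa$ depending only on $\varepsilon$.

In case (Y), fix a subfamily of $\mathscr S$ that partitions $U$. The $t$-boxes whose active factors belong to it form a partition $\Pi_t^*$ of $\Omega$, and $\Pi_{t+1}^*$ refines $\Pi_t^*$. Give $\Pi_t^*$ the level $2W-(w_1+\dots+w_t)$, and give $\{\Omega\}$ the level $2W$. The resulting tree $T$ has height $L+2\le q$ and satisfies $d\le u_T\le2W$. Therefore
$$2(F_0-F(T))=\sum_tw_t\,n(s_t-1)\ge Ln^2/2,$$
that is, $R(T)\ge\gamma$.

In case (N), let $T$ be any tree. The thresholds $\theta<W$ and $\theta\ge2W$ contribute nothing positive to (1). The remaining thresholds form $L$ intervals. The $t$-th from the top has $w_t$ thresholds, and on it the close pairs are those of $E_t$. Let $\Pi_t$ be a partition $T[\theta]$ with the greatest value of $g_\theta(T[\theta])$ on this interval. These partitions are nested as Lemma 4 requires.

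A class with more than $\Lambda s_t\ge2Ks_t$ objects contains more far pairs than close pairs. Hence $2g_\theta(\Pi_t)\le a_t$. By (1), Lemma 4 and (7),
$$R(T)\le\frac{(A^b+2)n^2}{2F_0}=\frac{2(A^b+2)}L\,\gamma\le6L^{\varepsilon/2-1}\gamma<\frac{\gamma}{q^{1-\varepsilon}}$$
for all sufficiently large $q$. Lemma 1 now gives (a).

(b) Put $\beta=\gamma/(10q\ln(q/\gamma))$. By Lemma 5 there is a threshold $\theta$ with
$$\ell(\theta)\max_\Pi g_\theta(\Pi)\ge\frac{R_qF_0}{10q\ln(q/\gamma)}\ge\beta F_0 .$$
Move $\theta$ away from $m$ as long as the set of close pairs stays the same. The inequality persists, so we may assume that $\theta$ or $\theta+1$ is an entry of $D$. By (5), this $\theta$ satisfies the hypothesis of Lemma 6.

Run the algorithm of Lemma 6 for all $O(n^2)$ such candidates, and return the best tree $T(\theta,\Pi)$ obtained. Since $\lambda=O(\ln(q/\gamma))$, inequality (6) gives (b). □

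## III. Maximizing the Cophenetic Correlation

The customary index of fit in numerical taxonomy is the *cophenetic correlation* $\rho(T)$ of Sokal and Rohlf [18]. It is the correlation coefficient of $d$ and $u_T$ over all pairs of objects, and we put $\rho(T)=0$ if $u_T$ is constant. Its maximization was studied by Farris [10]. Lemma 4 allows classes much larger than the boxes, and for this reason it applies to $\rho$ as well.

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there are $\kappa$ and $q_0$ such that the following problem is NP-hard for every $q\ge q_0$. Given a metric $D$ and a rational $\gamma\ge q^{-\kappa}$, distinguish whether some tree of height at most $q$ has $\rho\ge\gamma^{1/2}$, or every tree has $\rho<(\gamma/q^{1-\varepsilon})^{1/2}$. In particular, the maximum cophenetic correlation is NP-hard to approximate within any constant factor.*

*Proof.* Keep $M$, $b$ and $\Omega$ from the proof of Theorem 1(a). Let $h_t=\lceil\sqrt{w_t}\,\rceil$. Then $w_t\le h_t^2\le4w_t$, and $h_1<\dots<h_L$ by (3). Put $a(x,y)=h_t$ for the greatest $t$ with $(x,y)\in E_t$, and $a(x,y)=0$ outside $E_1$. Let $d=2h_L-a$, which is a metric.

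Norms and inner products below are sums over ordered pairs of distinct objects. We have $\|a\|^2\le4LKn^2$. Let $\bar a$ be the constant function equal to the mean of $a$. The support of $a$ contains at most a fraction $K/B$ of the pairs, so Cauchy's inequality gives $\|\bar a\|^2\le(K/B)\|a\|^2\le n^2$. Put
$$V=\|a-\bar a\|^2,\qquad \gamma=\frac{Ln^2}{4V}\ge\frac1{16K}.$$
Linear regression gives
$$\max(\rho(T),0)^2\,V=\max_v\big(2\langle a,v\rangle-\|v\|^2\big)-\|\bar a\|^2,\tag{8}$$
where $v$ ranges over the functions $c_0-c_1u_T$ with $c_1\ge0$.

In case (Y), give $\Pi_t^*$ the level $2h_L-h_t$ and $\{\Omega\}$ the level $2h_L$. Then $v=2h_L-u_T$ satisfies $0\le v\le a$. With $s_{L+1}=1$,
$$2\langle a,v\rangle-\|v\|^2\ge\|v\|^2=\sum_th_t^2\,n(s_t-s_{t+1})\ge Ln^2/2 .$$
For $L\ge4$, (8) yields $\rho(T)\ge\gamma^{1/2}$.

In case (N), take any $T$ and any $v$ as in (8). Replacing $v$ by $\max(v,0)$ does not decrease $2\langle a,v\rangle-\|v\|^2$. So we may suppose that $v$ is a nonnegative nonincreasing function of $u_T$.

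Let $\Pi_t$ consist of the maximal members among those classes of $T$ that have at most $\Lambda s_t$ objects. These partitions are nested. Call a pair with $a(x,y)=h_t$ *narrow* if it lies in one class of $\Pi_t$, and *wide* otherwise. By Lemma 4, the sum of $a^2$ over the narrow pairs is at most $4(A^b+2)n^2$.

If a pair $(x,y)$ with $a(x,y)=h_t$ is wide, the smallest class of $T$ containing it has more than $\Lambda s_t$ objects. Every $z\ne x$ in that class has $v(x,z)\ge v(x,y)$. Thus
$$v(x,y)^2\le\frac1{\Lambda s_t}\sum_{z\ne x}v(x,z)^2 .$$
For given $x$ and $t$ there are at most $Ks_t$ such $y$. So the sum of $v^2$ over the wide pairs is at most $(LK/\Lambda)\|v\|^2=\|v\|^2/(LK)$.

Cauchy's inequality, applied separately to the narrow and the wide pairs, gives
$$\langle a,v\rangle\le2n\big(\sqrt{A^b+2}+1\big)\|v\| .$$
Hence $2\langle a,v\rangle-\|v\|^2\le8(A^b+3)n^2$. By (8),
$$\max(\rho(T),0)^2\le32(A^b+3)\,\gamma/L .$$
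In view of (7), this is less than $\gamma/q^{1-\varepsilon}$ for large $q$. □

The argument for case (N) does not use integrality, so Theorem 2 also holds for real levels.

## IV. The Saving in Zahn's Problem

Zahn [19] asked for the equivalence relation nearest to a given symmetric relation. Put $d=1$ on the related pairs of distinct objects and $d=2$ on the others. The *saving* of a partition, relative to the identity relation, is the number of related pairs it joins minus the number of unrelated pairs it joins. Up to sign, this is the objective of Lemma 4 in [16].

Up to a factor 2, the saving is also the social welfare in a symmetric additively separable hedonic game with valuations $\pm1$. Bullinger et al. [5] proved inapproximability within $n^{1-\varepsilon}$ when the valuation 0 is allowed too. They left the symmetric $\pm1$ case open, even for constant factors. The following theorem settles that case under randomized reductions. It also shows that Theorem 1(b) needs a lower bound on $R_q$.

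**Theorem 3.** *Let $\varepsilon\in(0,1/2)$ and suppose $NP\not\subseteq BPP$. Then no randomized polynomial algorithm approximates the greatest saving within $n^{1-\varepsilon}$. Nor can such an algorithm distinguish, for matrices with dissimilarities 1 and 2, between $R_3\ge n^{-\varepsilon}$ and $R_\infty\le n^{\varepsilon-1}$.*

*Proof.* Let $\delta=\varepsilon/7$. By [15, 20], it is *NP*-hard to distinguish $N$-vertex graphs $G$ having a clique of size at least $N^{1-\delta}$ from those having no clique larger than $N^\delta$. We may assume that $N$ is large. We may also assume that $G$ has at least $N^{2-2\delta}/4$ edges, since otherwise the first alternative is impossible.

Put $\xi=N^{-\delta}/4$. Declare each edge of $G$ related, independently, with probability $(1+\xi)/2$. Add $N$ objects related to nothing, so that $n=2N$ and $m=2$. Then $F_0$ is the number of related pairs, and $N^{2-2\delta}/10\le F_0\le N^2$ with probability $1-o(1)$.

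Only $\theta=1$ can contribute positively to (1). So $R_3F_0=R_\infty F_0$ is the greatest saving. Making the added objects singletons never lowers the saving. The contribution $Y_C$ of a class $C\subseteq V(G)$ is a sum of independent signs, with mean $\xi$ on the edges of $G$ and value $-1$ on its non-edges.

If $C$ is a clique of size at least $N^{1-\delta}$, then $Y_C$ has mean at least $N^{2-3\delta}/16$ and standard deviation at most $N$. With probability $1-o(1)$, the greatest saving is then at least $N^{2-3\delta}/32$, and $R_3\ge N^{-3\delta}/32$.

Suppose instead that no clique is larger than $N^\delta$, and let $|C|=s\ge N^{3\delta}$. By Turán's theorem, $C$ contains at least $s^2/(2N^\delta)-s/2\ge s^2/(4N^\delta)$ non-edges. Thus $\mathbb EY_C\le-s^2/(8N^\delta)$, and Hoeffding's inequality gives
$$\Pr[Y_C>0]\le\exp\big(-s^2/(64N^{2\delta})\big)\le\exp(-sN^\delta/64).$$
There are at most $N^s$ sets of size $s$. So, with probability $1-o(1)$, only classes of size below $N^{3\delta}$ contribute positively. The greatest saving is then at most $N^{1+3\delta}$, and $R_\infty\le10N^{5\delta-1}$.

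The two bounds on the saving differ by the factor $N^{1-6\delta}/32$. Since $\varepsilon=7\delta$, both assertions follow for large $N$. □
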